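\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\svd}{\mathrm{svd}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Exact Error Exponent of Bounded Euclidean Distance Matrix Completion in Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that each squared distance among $n$ points in $\R^d$ is at most $\zeta$ and is measured with probability $p\ge(\log n)/n$ in Gaussian noise of variance $\nu^2$, where $p,\zeta,\nu$ are known. Zhang, Liu and Lei bounded the probability that SVD-Reconstruct completes the Euclidean distance matrix with Frobenius error at least $t$. We determine how far such a bound can be improved. If $p$ is bounded away from one and $(\zeta+\nu)\sqrt{dn/p}\ll t\le(n-2)\zeta/2$, the smallest worst-case probability that any estimator can achieve is
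\[
\big(1-p+p\,e^{-\zeta^2/(8\nu^2)}\big)^{(2+o(1))\,t^2/\zeta^2}.
\]
The lower bound uses only points on a line. It is attained by a convex program that blends, with an explicit weight, the least squares loss and the loss behind SVD-Reconstruct. For fixed $\nu/\zeta>0$ we also find the exact exponent of penalized least squares, which is smaller by a factor strictly between one and four. For $\nu\ge\zeta$ and large enough $t$, the exponent of SVD-Reconstruct is smaller by a factor of order $1/p$. Finally, for Gram matrix errors up to $n\zeta/(8\sqrt d)$ in the same regime, we find the optimal exponent for recovering the configuration, and show that every estimator which returns points in $\R^d$ loses at least a third of it.
\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{airwise} distances are often the only geometric data available about a sensor network or a molecule \cite{Dokmanic}. When all of them are known, classical multidimensional scaling (MDS) returns the configuration up to a rigid motion. When only a noisy random subset is known, one can first complete the Euclidean distance matrix (EDM). Completion is feasible because the EDM of points in $\R^d$ has rank at most $r=d+2$ \cite{Gower}.

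Two groups of completion methods concern us. Methods in the first group rescale the data into an unbiased estimate of the whole matrix, and then truncate or shrink its singular values. Examples are SVD-Reconstruct \cite{Drineas} and the estimator of \cite{KLT}. Methods in the second group fit only the measured entries. Examples are s-stress minimization \cite{Takane} and penalized least squares \cite{NW,Klopp,DingQi}.

Zhang, Liu and Lei \cite{ZLL} analyzed SVD-Reconstruct followed by MDS. They proved that the expected completion error is at most a constant times
\begin{equation}\label{eq:t0}
t_0:=(\zeta+\nu)\sqrt{rn/p},
\end{equation}
where $p$ is the sampling probability, $\zeta$ bounds the squared distances and $\nu^2$ is the noise variance. They also proved a tail bound. Their minimax lower bound matches \eqref{eq:t0} at high noise, but it concerns only the expected error and, as they point out, a class of matrices that need not be EDMs. This leaves open how unlikely a large completion error can be made.

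We answer this question with the exact constant in the exponent. Assume that $np\ge\log n$, that $p$ is bounded away from one, and that $t_0\ll t\le(n-2)\zeta/2$. Then the minimax probability of an error of size $t$ is
\[
\exp\Big[-(2+o(1))\,\frac{\beta_*t^2}{\zeta^2}\Big],\qquad
\beta_*=-\log\big(1-p+p\,e^{-\zeta^2/(8\nu^2)}\big).
\]
The answer is the same for points on a line as for all zero-diagonal symmetric matrices of rank at most $r$ with entries in $[0,\zeta]$. The exponent exceeds the one in \cite{ZLL} by a factor of order $rn$. It is attained by a convex program that lies between the two groups of methods. We also measure what is lost by SVD-Reconstruct, by least squares, and by requiring the recovered points to lie in $\R^d$.

Section II gives the model and the estimators. Section III proves the tail bounds and compares them with earlier work. Section IV proves the lower bounds and derives the exact exponents. Section V concludes.

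\section{Localization via a Blended Estimator}

\subsection{Problem Formulation}

The EDM of $x_1,\dots,x_n\in\R^d$ has entries $D_{ij}=\|x_i-x_j\|_2^2$. As in \cite{ZLL}, we observe a mask $\Omega$ and
\begin{equation}\label{eq:model}
Y=\Omega\odot(D+\Xi).
\end{equation}
Here $\odot$ is the entrywise product, $\Omega$ and $\Xi$ are symmetric, and the variables $\Omega_{ij}\sim\mathrm{Bernoulli}(p)$ and $\Xi_{ij}\sim N(0,\nu^2)$, $i\le j$, are independent. Throughout the paper,
\[
n\ge10,\qquad (\log n)/n\le p<1,\qquad \zeta>0,\qquad \nu\ge0,
\]
and $p,\zeta,\nu$ are known.

Let $\cB$ be the set of zero-diagonal symmetric $n\times n$ matrices with entries in $[0,\zeta]$. Let $\cD_r\subset\cB$ consist of those of rank at most $r$, and let $\cE_d\subset\cB$ consist of those that are EDMs of points in $\R^d$. Then $\cE_1\subseteq\cE_d\subseteq\cD_{d+2}$. For the class $\cE_d$ we take $r=d+2$ in \eqref{eq:t0}.

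The results are expressed through
\begin{equation}\label{eq:beta}
\beta(s):=-\log(1-p+pe^{-s}),\qquad s_*:=\frac{\zeta^2}{8\nu^2}\in(0,\infty],\qquad \beta_*:=\beta(s_*).
\end{equation}
Thus $\beta_*$ is the Bhattacharyya distance between the laws of one possibly missing entry when its true value is $0$ and when it is $\zeta$. The function $\beta$ is increasing and strictly concave, $\beta(0)=0$, and
\begin{equation}\label{eq:betalow}
\beta(s)\ge p(1-e^{-s})\ge\frac{ps}{1+s}\qquad(s\ge0).
\end{equation}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $|\cdot|$ for the Euclidean norm of a vector. The norm $\|A\|_{(k)}$ is the Euclidean norm of the $k$ largest singular values of $A$. It satisfies $\langle A,B\rangle\le\|A\|_{(k)}\|B\|_F$ whenever $B$ has rank at most $k$. The letters $C$ and $c$ denote positive absolute constants.

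\subsection{The Estimators}

For a guess $\gamma$ of the unmeasured entries, Drineas \emph{et al.} \cite{Drineas} form the unbiased matrix
\[
S^\gamma_{ij}=\gamma+\Omega_{ij}(Y_{ij}-\gamma)/p .
\]
The version of SVD-Reconstruct in \cite{ZLL} computes a best rank-$r$ approximation $\tilde D$ of $S^0$ and returns $\hat D_{\svd}=(\tilde D+\tilde D^T)/2$.

We use the guess $\gamma=\zeta/2$. For $w\in[0,1]$, let $\hat D_w$ be any measurable solution of the convex program
\begin{equation}\label{eq:program}
\min_{A\in\cB}\ \sum_{i<j}\Big[(1-w)\,\Omega_{ij}(A_{ij}-Y_{ij})^2+w\,p\,\big(A_{ij}-S^{\zeta/2}_{ij}\big)^2\Big]+\lambda\|A\|_*,
\qquad \lambda=C_0(\zeta+\nu)\sqrt{np},
\end{equation}
where $C_0$ is a sufficiently large absolute constant. The program does not use $r$. For $w=0$ it is penalized least squares, and for $w=1$ it has the loss that SVD-Reconstruct minimizes. Apart from the centering at $\zeta/2$ and the constraint $A\in\cB$, this family is a reparametrization of the calibrated elastic net of Sun and Zhang \cite{SunZhang}. What we add is the choice of weight:
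\begin{equation}\label{eq:weight}
w(s):=\frac{\beta(s)-s\beta'(s)}{s\,(p-\beta'(s))}\in(0,1).
\end{equation}
It tends to $1/2$ as $s\to0$, and to $1/s-1/(e^s-1)$ as $p\to0$.

The full procedure has a parameter $s$ and an output dimension $k\ge d$. Let $J=I-\frac1n\mathbf 1\mathbf 1^T$.
\begin{enumerate}
\item Solve \eqref{eq:program} with $w=w(s)$.
\item Form $H=-\frac12J\hat D_wJ$. Replace its negative eigenvalues by zero and keep the $k$ largest eigenvalues. Call the result $H_k$.
\item Return $\hat X\in\R^{k\times n}$ with $\hat X^T\hat X=H_k$.
\end{enumerate}

\section{Performance Analysis}

We first bound the completion error of \eqref{eq:program}. We then treat SVD-Reconstruct, and finally the recovered coordinates.

\subsection{Tail Bound for the Blended Estimator}

\begin{theorem}[Tail bound]\label{th:upper}
Let $D\in\cD_r$, $0<s\le\min\{s_*,n\}$ and $t\ge0$. Then
\begin{align}
\P\big\{\|\hat D_{w(s)}-D\|_F\ge C(1+s)t_0+t\big\}&\le2\exp\Big[-\frac{2\beta(s)t^2}{\zeta^2}\Big],\label{eq:upblend}\\
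\P\big\{\|\hat D_{0}-D\|_F\ge C(1+s)t_0+t\big\}&\le2\exp\Big[-\frac{\beta(4s)t^2}{2\zeta^2}\Big].\label{eq:upls}
\end{align}
\end{theorem}

\begin{remark}
When $\nu/\zeta$ is bounded below, take $s=s_*$. One estimator then has error $O(t_0)$ and the exponent $2\beta_*t^2/\zeta^2$ at all levels $t$ simultaneously. At lower noise, including $\nu=0$, one caps $s$. The cap costs little, because $\beta_*-\beta(s)\le pe^{-s}/(1-p)$.
\end{remark}

The proof has two ingredients. The first is an inequality for a single entry, proved in Appendix~\ref{app:scalar}.

\begin{lemma}\label{lem:scalar}
Let $\Lambda(u)=pu-\beta(u)$ for $u\in\R$. For $s>0$ put $\kappa=2sw(s)=2s-2\Lambda(s)/\Lambda'(s)$. Then
\begin{equation}\label{eq:scalar}
\Lambda\big(\kappa\theta\delta+(s-\kappa)\delta^2\big)\le\delta^2\Lambda(s)\qquad\text{for all }|\theta|\le1,\ \delta\in\R .
\end{equation}
Moreover, $\kappa\le8$ if $p\le1/2$.
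\end{lemma}

The two sides of \eqref{eq:scalar} agree at $\theta=\delta=1$ for any $\kappa$. Their derivatives in $\delta$ must then agree as well, and this forces the weight \eqref{eq:weight}.

The second ingredient turns a single-entry inequality into a tail bound without any loss in the exponent. We allow unequal sampling probabilities because Section IV needs them.

\begin{proposition}\label{prop:transfer}
Suppose that the pairs $\alpha=\{i,j\}$, $i\ne j$, are observed independently with probabilities $\pi_\alpha\in(0,p]$, while \eqref{eq:program} still uses $p$. Put $\varphi_\alpha(u)=\log(1-\pi_\alpha+\pi_\alpha e^{-u})$. Let $0<s\le\min\{s_*,n\}$, $w\in[0,1]$ and $\kappa=2sw$, and assume that $\kappa\le8$ or $p>1/2$. Suppose that $b>0$ satisfies
\begin{equation}\label{eq:hyp}
\varphi_\alpha(s\delta^2+\kappa a\delta)+p\kappa a\delta\le-b\delta^2
\end{equation}
for every $\alpha$ and all real $a,\delta$ with $|a|\le1$ and $|a+\delta|\le1$. Then, for $D\in\cD_r$ and $t\ge0$,
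\[
\P\Big\{\|\hat D_w-D\|_F\ge C\,\frac{sp}{b}\,t_0+t\Big\}\le2\exp\Big[-\frac{2bt^2}{\zeta^2}\Big].
\]
\end{proposition}

The standard tools used in the proof are collected in Appendix~\ref{app:tools}.

\begin{proof}
\textbf{Step 1: The optimality condition.}
For $A\in\cB$ put
\[
a_\alpha=2A_\alpha/\zeta-1,\qquad \theta_\alpha=2D_\alpha/\zeta-1,\qquad \delta=\theta-a,\qquad u_\alpha=s\delta_\alpha^2+\kappa a_\alpha\delta_\alpha .
\]
All suprema below are over $A\in\cB$. Let $M(\delta)$ be the zero-diagonal symmetric matrix with entries $\delta_\alpha$. Then $D-A=\frac\zeta2M(\delta)$ and $\|D-A\|_F=\zeta|\delta|/\sqrt2$. Write $\Xi_\alpha=-\nu g_\alpha$ with $g$ standard Gaussian, and set
\[
\tau=4s\nu/\zeta,\qquad L=s(1+\nu/\zeta),\qquad \mu=2s\lambda/\zeta=2C_0L\sqrt{np}.
\]
The condition $s\le\min\{s_*,n\}$ gives $\tau^2\le2s$ and $L\le2n$.

Multiply the objective in \eqref{eq:program} by $4s/\zeta^2$. With $y_\alpha=2Y_\alpha/\zeta-1$, the derivative of its smooth part in $a_\alpha$ is $2s\Omega_\alpha(a_\alpha-y_\alpha)-\kappa(\Omega_\alpha-p)a_\alpha$. Its derivative in the direction $\delta$ is therefore
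\[
Z(a)=\sum_\alpha\big[\tau\Omega_\alpha g_\alpha\delta_\alpha-2s\Omega_\alpha\delta_\alpha^2-\kappa(\Omega_\alpha-p)a_\alpha\delta_\alpha\big].
\]
Since $D$ is feasible, the minimizer satisfies $Z(\hat a)\ge(4s\lambda/\zeta^2)(\|\hat D_w\|_*-\|D\|_*)$.

Let $\Delta=\hat D_w-D$, and let $\Pi$ be the orthogonal projection onto $\ker D$. Then $\|D+\Pi\Delta\Pi\|_*=\|D\|_*+\|\Pi\Delta\Pi\|_*$. The matrix $\Delta-\Pi\Delta\Pi$ has rank at most $2r$ and Frobenius norm at most $\|\Delta\|_F$. Hence $\|\hat D_w\|_*-\|D\|_*\ge\|\Delta\|_*-2\sqrt{2r}\|\Delta\|_F$, which gives
\begin{equation}\label{eq:basic}
Z(\hat a)-\mu\|M(\hat\delta)\|_*\ge-4\mu\sqrt r\,|\hat\delta| .
\end{equation}
We will prove that
\begin{equation}\label{eq:key}
\E e^F\le2,\qquad\text{where } F:=\sup\big\{Z(a)+b|\delta|^2-\mu\|M(\delta)\|_*\big\}.
\end{equation}
This suffices. By \eqref{eq:basic}, the event $|\hat\delta|\ge4\mu\sqrt r/b+x$ implies $F\ge bx^2$, so it has probability at most $2e^{-bx^2}$. Take $x=\sqrt2\,t/\zeta$ and note that $\zeta\mu\sqrt r=2C_0sp\,t_0$.

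\textbf{Step 2: Integrating out the noise.}
By \eqref{eq:hyp} and $\tau^2\le2s$,
\[
Z(a)+b|\delta|^2\le\sum_\alpha\Big[\tau\Omega_\alpha g_\alpha\delta_\alpha-\frac{\tau^2}2\Omega_\alpha\delta_\alpha^2-\Omega_\alpha u_\alpha-\varphi_\alpha(u_\alpha)\Big].
\]
Condition on $\Omega$ and apply Lemma~\ref{lem:gauss} to the vectors $(\tau\Omega_\alpha\delta_\alpha)_\alpha$. We obtain $\log\E_ge^F\le f(\Omega)$, where
\[
f(\Omega):=\E_g\sup\Big\{\sum_\alpha\big[\tau\Omega_\alpha g_\alpha\delta_\alpha-\Omega_\alpha u_\alpha-\varphi_\alpha(u_\alpha)\big]-\mu\|M(\delta)\|_*\Big\}.
\]
Changing one $\Omega_\alpha$ from $0$ to $1$ increases $f$ by at most
\begin{equation}\label{eq:incr}
\E\sup_{x\ge0}\big\{(\tau|g_\alpha|+\kappa)x-sx^2\big\}\le\frac{\tau^2+\kappa^2}{2s}\le1+\kappa .
\end{equation}

\textbf{Step 3: Tilting the mask.}
Let $P$ be the law of $(\Omega_\alpha)$, and let $Q$ be the law with density proportional to $e^f$ with respect to $P$. Order the pairs, and let $\rho_\alpha$ be the $Q$-probability that $\Omega_\alpha=1$ given the earlier coordinates. We claim that
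\begin{equation}\label{eq:sparse}
\rho_\alpha\le\bar p:=\min\{1,e^9p\}.
\end{equation}
This is trivial if $p>1/2$. Otherwise $\kappa\le8$, and \eqref{eq:incr} bounds the $Q$-probability of $\Omega_\alpha=1$, given all other coordinates, by $e^9\pi_\alpha$. Averaging proves \eqref{eq:sparse}.

Let $\kl(\rho,\pi)$ be the relative entropy between Bernoulli laws with means $\rho$ and $\pi$. The definition of $Q$ and the chain rule give
\[
\log\E_Pe^f=\E_Qf-D_{KL}(Q\|P)=\E_Q\Big[f-\sum_\alpha\kl(\rho_\alpha,\pi_\alpha)\Big].
\]
The Gibbs variational inequality gives $-\rho_\alpha u-\varphi_\alpha(u)\le\kl(\rho_\alpha,\pi_\alpha)$ for every real $u$. We use it inside the supremum, with $u=u_\alpha$, and the entropy terms cancel. Splitting the penalty into halves leaves
\begin{equation}\label{eq:split}
\log\E e^F\le\E\,T_1\big((\Omega_\alpha g_\alpha)_\alpha\big)+\E\,T_2\big((\rho_\alpha-\Omega_\alpha)_\alpha\big).
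\end{equation}
On the right, $\Omega$ has law $Q$, $g$ is independent of $\Omega$, and $T_1,T_2$ are the convex functions
\[
T_1(x)=\sup\Big\{\tau\langle x,\delta\rangle-\frac\mu2\|M(\delta)\|_*\Big\},\qquad
T_2(x)=\sup\Big\{\langle x,u\rangle-\frac\mu2\|M(\delta)\|_*\Big\}.
\]

\textbf{Step 4: Comparison with independent entries.}
Let the $W_\alpha$ be independent, each standard Gaussian with probability $\bar p$ and zero otherwise. Let $\phi\ge0$ be convex with $\phi(0)=0$. Condition on the earlier coordinates of $\Omega$ and $g$, and write $\rho=\rho_\alpha$. The conditional mean of $\phi(\Omega_\alpha g_\alpha)$ is $\rho\,\E\phi(g_\alpha)\le\E\phi(W_\alpha)$. The conditional mean of $\phi(\rho-\Omega_\alpha)$ is
\[
\rho\,\phi(\rho-1)+(1-\rho)\phi(\rho)\le\bar p\,[\phi(-1)+\phi(1)]\le\frac{\bar p}{2}[\phi(-2)+\phi(2)]\le\E\phi(3W_\alpha).
\]
The last step is Jensen's inequality with $3\E|g_\alpha|>2$. All these variables are centered, so both comparisons extend to every convex $\phi$ by subtracting a supporting line at $0$. Replacing the coordinates one at a time, from last to first, bounds \eqref{eq:split} by $\E T_1(W)+\E T_2(3W)$.

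As a function of $\delta_\alpha\in[-2,2]$, the quantity $u_\alpha=\kappa\theta_\alpha\delta_\alpha+(s-\kappa)\delta_\alpha^2$ is $6s$-Lipschitz. Lemma~\ref{lem:contr}, applied conditionally on $(|W_\alpha|)_\alpha$, gives
\[
\E T_2(3W)\le\E\sup\Big\{18s\langle W,\delta\rangle-\frac\mu2\|M(\delta)\|_*\Big\}.
\]
Now $\langle W,\delta\rangle\le\frac12\|M(W)\|\,\|M(\delta)\|_*$, $\|M(\delta)\|_*\le2n^{3/2}$, and $\max\{\tau,18s\}\le18L$. If $C_0$ is large enough, Lemma~\ref{lem:norm} yields
\[
\log\E e^F\le36Ln^{3/2}\,\E\Big(\|M(W)\|-\frac{C_0}{9}\sqrt{np}\Big)_+\le72\,n^{-5/2}<\log2 .
\]
This proves \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Apply Proposition~\ref{prop:transfer} with $\pi_\alpha=p$, so that $\varphi_\alpha=-\beta$.

For $w=w(s)$, put $\theta=a+\delta$ and $u=s\delta^2+\kappa a\delta=\kappa\theta\delta+(s-\kappa)\delta^2$. The left side of \eqref{eq:hyp} equals $\Lambda(u)-ps\delta^2$. By Lemma~\ref{lem:scalar} this is at most $(\Lambda(s)-ps)\delta^2=-\beta(s)\delta^2$. So we may take $b=\beta(s)$.

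For $w=0$, the left side of \eqref{eq:hyp} is $-\beta(s\delta^2)$. Since $\beta$ is concave and $\delta^2\le4$, we may take $b=\beta(4s)/4$.

In both cases \eqref{eq:betalow} gives $sp/b\le1+4s$.
\end{proof}

\subsection{The Tail of SVD-Reconstruct}

\begin{theorem}[SVD-Reconstruct]\label{th:svd}
For every $D\in\cD_r$ and $t\ge0$,
\begin{equation}\label{eq:svdup}
\P\big\{\|\hat D_{\svd}-D\|_F\ge Ct_0+t\big\}\le2\exp\Big[-\frac{p^2t^2}{64(\zeta+\nu)^2}\Big].
\end{equation}
If $\nu>0$, then for every $D\in\cD_r$ with $\|D\|_F\le t$,
\begin{equation}\label{eq:svdlow}
\P\big\{\|\hat D_{\svd}-D\|_F\ge t\big\}\ge\frac p4\exp\Big[-\frac{9p^2t^2}{\nu^2}\Big].
\end{equation}
\end{theorem}

\begin{remark}\label{rem:svd}
Any configuration satisfies $\|D\|_F\le t$ after it is scaled down. So if $\nu\ge\zeta$ and $t\ge C\max\{t_0,\ \nu\sqrt{\log(4/p)}/p\}$, the worst-case exponent of SVD-Reconstruct over $\cE_d$ has order $p^2t^2/\nu^2$. The exponent in \eqref{eq:upblend}, with $s=s_*$, has order $pt^2/\nu^2$. Thus SVD-Reconstruct loses a factor of order $1/p$ in the tail at high noise, which is where \cite{ZLL} finds its expected error to be optimal.
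\end{remark}

\begin{proof}
Write $S=S^0$ and $\Phi=p\|S-D\|_{(2r)}$. From $\|\tilde D-S\|_F\le\|D-S\|_F$ we get $\|\tilde D-D\|_F^2\le2\langle\tilde D-D,S-D\rangle$. Hence $\|\hat D_{\svd}-D\|_F\le\|\tilde D-D\|_F\le2\Phi/p$. The proof of \cite[Theorem~1]{ZLL} shows that $p\,\E\|S-D\|\le C(\zeta+\nu)\sqrt{np}$, so $\E\Phi\le Cpt_0$.

Given $\Omega$, the variable $\Phi$ is a $\sqrt2\nu$-Lipschitz function of independent standard Gaussians. Its conditional mean is $\E_\Xi\|\Omega\odot(D+\Xi)-pD\|_{(2r)}$. This is a convex function of $(\Omega_{ij})_{i\le j}$, and it is $\sqrt2(\zeta+\nu)$-Lipschitz because $\E\|(\Omega-\Omega')\odot(D+\Xi)\|_F\le(\zeta+\nu)\|\Omega-\Omega'\|_F$. Applying Lemma~\ref{lem:conc} twice, each time with deviation $pt/4$, gives \eqref{eq:svdup}.

For \eqref{eq:svdlow}, note that $S$ is symmetric and $\hat D_{\svd}$ has rank at most $2r$. Therefore
\[
\|S\|_{(r)}^2=\langle\tilde D,S\rangle=\langle\hat D_{\svd},S\rangle\le\sqrt2\,\|\hat D_{\svd}\|_F\|S\|_{(r)},
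\]
and so $\|\hat D_{\svd}\|_F\ge|S_{12}|/\sqrt2$. If $\Omega_{12}=1$ and $\Xi_{12}\ge3pt$, then $S_{12}\ge3t$ and the error is at least $3t/\sqrt2-t\ge t$. Finally, a standard Gaussian exceeds $x\ge0$ with probability at least $e^{-x^2}/4$.
\end{proof}

\subsection{Tail Bound for Gram Matrices after MDS}

Let $X\in\R^{d\times n}$ hold the true points as columns. We use the error measure of \cite{ZLL},
\[
\dist(X,\hat X)=\frac1n\big\|JX^TXJ-J\hat X^T\hat XJ\big\|_F ,
\]
which is also defined when $\hat X$ has more rows than $X$.

\begin{theorem}[Coordinate recovery]\label{th:coord}
Let $D\in\cE_d$, $k\ge d$, $0<s\le\min\{s_*,n\}$ and $t\ge0$. The output $\hat X\in\R^{k\times n}$ of the procedure in Section II satisfies
\[
\P\Big\{n\dist(X,\hat X)\ge\big(1+\sqrt{d/k}\big)\big(C(1+s)t_0+t\big)\Big\}\le2\exp\Big[-\frac{8\beta(s)t^2}{\zeta^2}\Big].
\]
\end{theorem}

\begin{proof}
Let $G=JX^TXJ=-\frac12JDJ$. Then $\|H-G\|_F\le\frac12\|\hat D_{w(s)}-D\|_F$ and $JH_kJ=H_k$. By Theorem~\ref{th:upper}, it is enough to show that
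\begin{equation}\label{eq:trunc}
\|H_k-G\|_F\le\big(1+\sqrt{d/k}\big)\|H-G\|_F .
\end{equation}
Bounds of this kind are known for hard thresholding \cite{ShenLi}. We include a proof.

Projection onto the positive semidefinite cone does not increase the distance to $G$, so we may assume $H\succeq0$. Put $E=H-G$, $R=H-H_k$ and $\eta=\|R\|_{(d)}$. Let $\Pi$ project onto the discarded eigenvectors. The matrix $\Pi G\Pi=R-\Pi E\Pi$ has rank at most $d$, so $\langle G,R\rangle\le\eta(\|R\|_F+\|E\|_F)$. It follows that
\[
\|H_k-G\|_F^2=\|E\|_F^2-\|R\|_F^2+2\langle G,R\rangle\le(\|E\|_F+\eta)^2 .
\]
Weyl's inequality for singular values gives $\sigma_{i+d}(H)\le\sigma_i(E)$. Hence $\eta^2\le\sum_{i=k-d+1}^k\sigma_i(E)^2\le(d/k)\|E\|_F^2$, which proves \eqref{eq:trunc}.
\end{proof}

\subsection{Comparison and Discussion}

\subsubsection{Comparison with \cite{ZLL}}
In our notation, Theorem 2 of \cite{ZLL} states that
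\[
\P\big\{\|\hat D_{\svd}-D\|_F\ge t\big\}\le n\exp\Big[-c\min\Big(\frac{pt^2}{rn(\zeta+\nu)^2},\frac{pt}{\sqrt r(\zeta+\nu)}\Big)\Big].
\]
For $t\le n\zeta/2$ the first term is the smaller one. When $p$ is bounded away from one, $\beta_*/\zeta^2$ has order $p/(\zeta+\nu)^2$. So for $t\gg t_0$ the exponent above can be multiplied by a factor of order $rn$, and Section IV shows that no more is possible. Of this gain, a factor $rnp$ comes from the sharper analysis \eqref{eq:svdup} of the same algorithm. In the range of Remark~\ref{rem:svd}, the remaining factor $1/p$ requires a different algorithm.

\subsubsection{Comparison with other statistical bounds}
The bound for EDM completion in \cite{DingQi}, and the main matrix completion bounds in \cite{Klopp,LiuWeng}, are stated with failure probability of order $1/n$. In \cite{KLT} the failure probability $\epsilon$ is arbitrary, but $\log(1/\epsilon)$ multiplies $rn$ in the squared error, as it does in \cite{ZLL}. Minimax rates for classical scaling are proved in \cite{VAC}.

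Ma, Verchand and Samworth \cite{MVS} develop lower bounds for minimax quantiles and match them up to constant factors in several models. Esposito \cite{Esposito} does so for low-rank denoising. Results up to constant factors cannot separate \eqref{eq:upblend} from \eqref{eq:upls}. The closest exact result that we know is that of El Hanchi, Maddison and Erdogdu \cite{EME}. They treat unconstrained linear regression with random design and Gaussian noise, where least squares is minimax for the quantile risk. In our bounded model it is not (Theorem~\ref{th:ls}). We know of no earlier exact minimax error exponent for noisy EDM or low-rank completion.

\subsubsection{Sources of the techniques}
Inequality \eqref{eq:key} is modeled on the strong integrability inequalities of Augeri \cite{Augeri}. Her bounds for the discrete cube involve the Rademacher width, which does not decrease with $p$. Here \eqref{eq:incr} keeps the tilted mask sparse, and this preserves the scale $\sqrt{np}$. The nuclear norm decomposition in Step 1 is standard \cite{NW,Klopp}. Lemma~\ref{lem:scalar} is related to the Kearns--Saul inequality \cite{KS}, which bounds $\Lambda(u)/u^2$. The change of measure in the next section follows Shannon, Gallager and Berlekamp \cite{SGB}.

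\section{Minimax Lower Bound}

For a class $\mathcal C$ of matrices, define the minimax error probability
\[
\mathfrak P(\mathcal C,t):=\inf_{\hat D}\sup_{D\in\mathcal C}\P\big\{\|\hat D-D\|_F\ge t\big\}.
\]
The infimum is over all estimators, including randomized ones.

\begin{theorem}[Lower bound on the line]\label{th:lower}
For $0\le t\le(n-2)\zeta/2$,
\[
\mathfrak P(\cE_1,t)\ge\exp\Big[-\frac{2\beta_*}{\zeta^2}\Big(t+2\zeta+\frac{\zeta}{\sqrt{\beta_*}}\Big)^2\Big].
\]
\end{theorem}

\begin{remark}
The range of $t$ is nearly the largest possible. The estimator whose off-diagonal entries all equal $\zeta/2$ always has error less than $n\zeta/2$.
\end{remark}

We say that a sequence of problems is in the \emph{large deviation regime} if
\begin{equation}\label{eq:regime}
n\to\infty,\qquad \limsup p<1,\qquad t/t_0\to\infty,\qquad t\le(n-2)\zeta/2 .
\end{equation}
All parameters, including $d$ and $r$, may depend on $n$, and $\nu=0$ is allowed.

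\begin{corollary}[Exact exponent]\label{cor:exact}
Let $\cE_1\subseteq\mathcal C\subseteq\cD_r$. In the regime \eqref{eq:regime},
\[
-\log\mathfrak P(\mathcal C,t)=(2+o(1))\,\beta_*t^2/\zeta^2 .
\]
This exponent is attained by $\hat D_{w(s)}$ with $s=\min\{s_*,\sqrt{t/t_0}\}$.
\end{corollary}

The lower bounds of this section all use the following lemma.

\begin{lemma}\label{lem:change}
Let $T$ be a set of $N$ pairs. Let $D,\bar D\in\cB$ agree outside $T$, with $|D_\alpha-\bar D_\alpha|=h>0$ for $\alpha\in T$. Put $z=h^2/(2\nu^2)$. Let $P_D$ be the law of the data in \eqref{eq:model}. Let $Q$ be their law when the true matrix is $\bar D$ and the sampling probability on $T$ is changed to $\beta'(z)$, where $\beta'(\infty)=0$. Then every event $\mathcal A$ with $Q(\mathcal A)\ge1/2$ satisfies
\[
P_D(\mathcal A)\ge\exp\Big[-\big(\sqrt{N\beta(z)}+\sqrt2\big)^2\Big].
\]
\end{lemma}

\begin{proof}
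If $\nu=0$, then $Q$ is $P_D$ conditioned on observing no pair of $T$. That event has probability $e^{-N\beta(z)}$, and the claim follows.

Let $\nu>0$. We have $\beta'(z)=pe^{-z+\beta(z)}$ and $1-\beta'(z)=(1-p)e^{\beta(z)}$. Therefore
\[
\frac{dP_D}{dQ}=e^{-N\beta(z)+\xi},\qquad \xi=\nu^{-2}\sum_{\alpha\in T}\Omega_\alpha(D_\alpha-\bar D_\alpha)(Y_\alpha-\bar D_\alpha).
\]
Under $Q$, the variable $\xi$ has mean zero and variance $2Nz\beta'(z)$, which is at most $2N\beta(z)$ by concavity. By Chebyshev's inequality, $\xi\ge-2\sqrt{2N\beta(z)}$ with $Q$-probability at least $3/4$. Hence $P_D(\mathcal A)\ge\frac14\exp[-N\beta(z)-2\sqrt{2N\beta(z)}]$. It remains to note that $\frac14>e^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
\textbf{Step 1: The configurations.}
Let $\ell=\lceil2t/\zeta\rceil+2\le n$. For $\varepsilon\in\{\pm1\}^\ell$, put $x_i=\varepsilon_i\sqrt\zeta/2$ for $i\le\ell$, and put the other points at the origin. Call the EDM $D^\varepsilon$. Let $T$ be the set of the $N=\binom\ell2$ pairs among the first $\ell$ points. On $T$ we have $D^\varepsilon_{ij}=\frac\zeta2(1+\theta_{ij})$ with $\theta_{ij}=-\varepsilon_i\varepsilon_j$. No other entry depends on $\varepsilon$.

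Let $\bar D$ be the average of the matrices $D^\varepsilon$. Lemma~\ref{lem:change} applies to each $D^\varepsilon$ with $h=\zeta/2$, $z=s_*$, and the same law $Q$.

\textbf{Step 2: No estimate is close to most configurations.}
Fix a matrix $\hat D$. Symmetrizing it can only reduce its error, so assume that it is symmetric. Put $a_\alpha=2\hat D_\alpha/\zeta-1$ for $\alpha\in T$. When $\varepsilon$ is uniform, the $\theta_\alpha$ are centered and orthonormal. Cantelli's inequality then gives $\langle a,\theta\rangle\le|a|$ with probability at least $1/2$. On this event $|a-\theta|^2\ge N+|a|^2-2|a|\ge N-1$, and so
\[
\|\hat D-D^\varepsilon\|_F^2\ge\zeta^2(N-1)/2\ge t^2 .
\]

\textbf{Step 3: Change of measure.}
Given an estimator, average Step 2 over data drawn from $Q$. Some $\varepsilon$ then satisfies $Q\{\|\hat D-D^\varepsilon\|_F\ge t\}\ge1/2$. Apply Lemma~\ref{lem:change} and use $\sqrt N\le(2t/\zeta+3)/\sqrt2$.
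\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
By \eqref{eq:betalow}, $\zeta/\sqrt{\beta_*}\le\sqrt{(\zeta^2+8\nu^2)/p}\le3t_0$. Also $\zeta\le t_0$. Hence $\beta_*t^2/\zeta^2\to\infty$, and Theorem~\ref{th:lower} bounds the exponent from above as claimed.

The stated $s$ satisfies $s\le n$ and $(1+s)t_0=o(t)$. If $s<s_*$, then $s=\sqrt{t/t_0}$, $\beta(s)\ge p/2$ for large $n$, and $\beta_*-\beta(s)\le pe^{-s}/(1-p)$. So in all cases $\beta(s)/\beta_*\to1$. Now \eqref{eq:upblend} gives the matching bound.
\end{proof}

Next we show that the weaker exponent in \eqref{eq:upls} is the true exponent of least squares.

\begin{theorem}[Least squares]\label{th:ls}
In the regime \eqref{eq:regime}, suppose that $\nu/\zeta$ is bounded away from zero. Then
\[
-\log\sup_{D\in\cE_d}\P\big\{\|\hat D_0-D\|_F\ge t\big\}=(1+o(1))\,\frac{\beta(4s_*)\,t^2}{2\zeta^2}.
\]
\end{theorem}

\begin{remark}
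The ratio of this exponent to the optimal one is $\beta(4s_*)/(4\beta(s_*))$, which lies strictly between $1/4$ and $1$. It tends to $1$ as $s_*\to0$ and to $1/4$ as $s_*\to\infty$. The proof shows the reason: least squares follows the data on a block even when that block has been sampled unusually sparsely.
\end{remark}

\begin{proof}
Inequality \eqref{eq:upls} with $s=s_*$ gives one direction. For the other, take two groups of $\ell$ points and put all remaining points at the origin. Let $\bar D$ be the EDM with both groups at $\sqrt\zeta/2$. Let $D$ be the EDM with the second group moved to $-\sqrt\zeta/2$. These matrices differ by $\zeta$ on $N=\ell^2$ pairs and agree elsewhere, so $\|D-\bar D\|_F=\sqrt2\,\ell\zeta$. Let $Q$ be as in Lemma~\ref{lem:change}, with $z=4s_*$.

Under $Q$, every sampling probability lies in $[pe^{-4s_*},p]$. So \eqref{eq:hyp} holds with $\kappa=0$, $s=s_*$ and $b=pe^{-4s_*}s_*/(1+4s_*)$. Apply Proposition~\ref{prop:transfer} with deviation $\zeta/\sqrt b$. Since $s_*$ is bounded, there is a number $t_1=O(t_0)$, not depending on $\ell$, such that
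\[
Q\{\|\hat D_0-\bar D\|_F\le t_1\}\ge1-2e^{-2}>1/2 .
\]
Choose $\ell=\lceil(t+t_1)/(\sqrt2\zeta)\rceil$. Then $2\ell\le n$ for large $n$, and the event above implies $\|\hat D_0-D\|_F\ge t$. Lemma~\ref{lem:change} with $N=(1+o(1))t^2/(2\zeta^2)$ finishes the proof.
\end{proof}

Finally we turn to coordinates. Let $\mathfrak P_k(t)$ be the minimax probability of the event $n\dist(X,\hat X)\ge t$. The supremum is over $X\in\R^{d\times n}$ with squared diameter at most $\zeta$, and the infimum is over estimators with values in $\R^{k\times n}$.

\begin{theorem}[Exponent for coordinates]\label{th:dim}
In the regime \eqref{eq:regime}, suppose that $t\le n\zeta/(8\sqrt d)$ and $k\ge d$. Put $\chi=1+(1-k/(2d))_+$. Then
\[
\frac{1-o(1)}{(1+\sqrt{d/k})^2}\ \le\ \frac{-\log\mathfrak P_k(t)}{8\beta_*t^2/\zeta^2}\ \le\ \frac{1+o(1)}{\chi}.
\]
\end{theorem}

\begin{remark}
The best exponent over all output dimensions is therefore $8\beta_*t^2/\zeta^2$, and it is attained whenever $k/d\to\infty$. An estimator that returns points in $\R^d$, as SVD-MDS does, attains at most two thirds of it.
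\end{remark}

\begin{proof}
The left inequality follows from Theorem~\ref{th:coord}, with $s$ as in Corollary~\ref{cor:exact}.

For the right inequality, let $\ell$ be the smallest even integer with $\chi d\ell^2\zeta^2/8\ge t^2$. The assumptions force $d=o(n)$, so $2d\ell\le n/\sqrt2+4d\le n$ for large $n$. Choose vectors $v_1,v_1',\dots,v_d,v_d'\in\{0,\pm1\}^n$ with disjoint supports of size $\ell$, each with entries summing to zero. For $\varepsilon\in\{\pm1\}^d$, let the $j$-th row of $X^\varepsilon$ be $\frac{\sqrt\zeta}2(v_j+\varepsilon_jv_j')^T$. This configuration is centered and has squared diameter $\zeta$.

The only distances that depend on $\varepsilon$ are those between the supports of $v_j$ and $v_j'$ for the same $j$. There are $N=d\ell^2$ such pairs, and on them the squared distance is $\zeta/2\pm\zeta/2$. So Lemma~\ref{lem:change} applies to every $\varepsilon$ with $z=s_*$ and a common law $Q$.

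The Gram matrix of $X^\varepsilon$ is $\bar G+K^\varepsilon$, where
\[
\bar G=\frac\zeta4\sum_j\big(v_jv_j^T+v_j'v_j'^T\big),\qquad
K^\varepsilon=\frac\zeta4\sum_j\varepsilon_j\big(v_jv_j'^T+v_j'v_j^T\big).
\]
The matrix $\bar G$ has $2d$ nonzero eigenvalues, all equal to $\zeta\ell/4$, and $\|K^\varepsilon\|_F^2=2d(\zeta\ell/4)^2$. Fix a matrix $\hat G$ of rank at most $k$. Since $K^{-\varepsilon}=-K^\varepsilon$, we have $\langle\hat G-\bar G,K^\varepsilon\rangle\le0$ for at least half of all $\varepsilon$. For these $\varepsilon$, the Eckart--Young theorem gives
\[
\|\hat G-\bar G-K^\varepsilon\|_F^2\ge\big[(2d-k)_++2d\big](\zeta\ell/4)^2=\chi d\ell^2\zeta^2/8\ge t^2 .
\]
Take $\hat G=J\hat X^T\hat XJ$ and average over data drawn from $Q$. Some $\varepsilon$ then satisfies $Q\{n\dist(X^\varepsilon,\hat X)\ge t\}\ge1/2$. Lemma~\ref{lem:change} completes the proof, because $\sqrt N\le\sqrt{8/\chi}\,t/\zeta+2\sqrt d$ and $\zeta\sqrt d\le t_0$.
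\end{proof}

\section{Conclusion}

In the regime \eqref{eq:regime}, the tail bound of \cite{ZLL} can be improved to $\exp[-(2+o(1))\beta_*t^2/\zeta^2]$ and no further. Points on a line are already the hardest case, and a convex program is optimal. SVD-Reconstruct, least squares, and estimators with output in $\R^d$ fall short of the optimum in the ways described by Theorems~\ref{th:svd}, \ref{th:ls} and \ref{th:dim}. We have not determined the minimax error probability for $t=O(t_0)$. For coordinate estimators with $k=d$, we have located the best exponent only between one quarter and two thirds of the unrestricted one.

\appendices

\section{Lemmas Used in Section III}\label{app:tools}

\begin{lemma}[Gaussian integrability, {\cite[(12) and (23)]{Augeri}}]\label{lem:gauss}
Let $g$ be a standard Gaussian vector in $\R^N$, and let $\{(v_i,c_i)\}$ be a bounded subset of $\R^N\times\R$. Then
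\[
\log\E\exp\sup_i\big\{\langle v_i,g\rangle-\tfrac12|v_i|^2+c_i\big\}\le\E\sup_i\big\{\langle v_i,g\rangle+c_i\big\}.
\]
\end{lemma}

\begin{proof}
The dual form of Talagrand's transportation inequality \cite{Talagrand}, stated as (23) in \cite{Augeri}, is $\log\E e^{F(g)}\le\E\sup_h\{F(g+h)-|h|^2/2\}$. Let $F$ be the supremum on the left, and use $\langle v_i,h\rangle\le(|v_i|^2+|h|^2)/2$.
\end{proof}

\begin{lemma}[Contraction with an offset, \cite{MeirZhang}]\label{lem:contr}
Let $\varepsilon_1,\dots,\varepsilon_N$ be independent uniform signs, let $\delta$ range over a bounded subset of $\R^N$, and let $\psi$ be bounded on that set. If each $\phi_\alpha$ is $L_\alpha$-Lipschitz on the range of $\delta_\alpha$, then
\[
\E\sup_\delta\Big\{\sum_\alpha\varepsilon_\alpha\phi_\alpha(\delta_\alpha)+\psi(\delta)\Big\}\le\E\sup_\delta\Big\{\sum_\alpha\varepsilon_\alpha L_\alpha\delta_\alpha+\psi(\delta)\Big\}.
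\]
\end{lemma}

\begin{proof}
Condition on all signs except $\varepsilon_\alpha$, and absorb their terms into $\psi$. The left side becomes
\[
\tfrac12\sup_{\delta,\delta'}\{\psi(\delta)+\psi(\delta')+\phi_\alpha(\delta_\alpha)-\phi_\alpha(\delta'_\alpha)\}.
\]
Bound the difference by $L_\alpha|\delta_\alpha-\delta_\alpha'|$, and remove the absolute value by symmetry in $\delta,\delta'$. Repeat for each $\alpha$.
\end{proof}

\begin{lemma}[Concentration, {\cite[Theorems 5.6 and 6.10]{BLM}}]\label{lem:conc}
Let $F$ be an $L$-Lipschitz function of a standard Gaussian vector, or a convex $L$-Lipschitz function of independent $[0,1]$-valued variables. Then $\P\{F\ge\E F+x\}\le e^{-x^2/(2L^2)}$ for $x\ge0$.
\end{lemma}

\begin{lemma}[Sparse Gaussian matrices]\label{lem:norm}
For $W$ as in Step 4 of the proof of Proposition~\ref{prop:transfer}, there is an absolute constant $C$ such that $\E(\|M(W)\|-C\sqrt{np})_+\le n^{-5}$.
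\end{lemma}

\begin{proof}
A binomial variable exceeds $x$ with probability at most $e^{-x}$ when $x$ is at least $e^2$ times its mean. So, outside an event of probability at most $n^{-13}$, each row of $M(W)$ has at most $e^{11}np$ nonzero entries. Condition on such a pattern.

Bandeira and van Handel \cite[Theorem~1.1]{BvH} prove that a symmetric matrix with independent entries $N(0,b_{ij}^2)$, $i\le j$, has expected norm at most
\[
C\max_i\Big(\sum_jb_{ij}^2\Big)^{1/2}+C\max_{i,j}|b_{ij}|\sqrt{\log n}.
\]
Here this is $O(\sqrt{np})$, since $np\ge\log n$. The norm is a $\sqrt2$-Lipschitz function of the Gaussian entries. By Lemma~\ref{lem:conc}, it exceeds its conditional mean by $\sqrt{52\log n}$ with probability at most $n^{-13}$. Thus $\P\{\|M(W)\|>C\sqrt{np}\}\le n^{-12}$. Since $\E\|M(W)\|^2\le n^2$, the Cauchy--Schwarz inequality gives the claim.
\end{proof}

\section{Proof of Lemma~\ref{lem:scalar}}\label{app:scalar}

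The function $\Lambda$ is analytic, $\Lambda''>0$, $\Lambda(0)=\Lambda'(0)=0$, and $\Lambda(u)\to\infty$ as $|u|\to\infty$. So $u\mapsto\operatorname{sign}(u)\sqrt{\Lambda(u)}$ is a smooth bijection of $\R$ with positive derivative. Let $U$ be its inverse. Then $\Lambda(U(v))=v^2$.

\textbf{Step 1: $U'$ is convex.}
Put $q=1-p$, $c_1=pq$ and $c_2=p-q$. We use $x=\Lambda'(u)\in(-q,p)$ as the variable. Direct differentiation gives
\[
\Lambda''(u)=V(x):=(p-x)(q+x)=c_1+c_2x-x^2 .
\]
At $u=U(v)$ with $v\ne0$, successive differentiation in $v$ gives
\[
U'=\frac{2v}{x},\qquad U''=\frac2x-\frac{4\Lambda V}{x^3},\qquad U'''=\frac{2U'V}{x^4}\big(2\Lambda R-3x^2\big),
\]
where $R(x):=3V-xV'=3c_1+2c_2x-x^2$. The function $R$ is concave, with $R(-q)=q$ and $R(p)=p$. So it is positive on $(-q,p)$.

Regard $\Lambda$ as a function of $x$. Then $d\Lambda/dx=x/V$, and
\[
\frac{d}{dx}\Big(\Lambda-\frac{3x^2}{2R}\Big)=\frac xV-\frac{3x(3c_1+c_2x)}{R^2}
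=\frac{x^3\,(x^2-c_2x+c_2^2+3c_1)}{VR^2}.
\]
The quadratic factor is positive, so this derivative has the sign of $x$. The function $\Lambda-3x^2/(2R)$ vanishes at $x=0$ and is therefore nonnegative. Hence $U'''\ge0$.

\textbf{Step 2: The inequality.}
Put $v_0=\sqrt{\Lambda(s)}$ and
\[
h(\delta):=\frac{U(\delta v_0)}{\delta}=v_0\int_0^1U'(z\delta v_0)\,dz .
\]
By Step 1, $h$ is convex on $\R$. We have $h(1)=s$ and $h'(1)=2\Lambda(s)/\Lambda'(s)-s=s-\kappa$. Comparing $h$ with its tangent at $1$ gives $h(\delta)\ge\kappa+(s-\kappa)\delta$ for all real $\delta$. Use this at $|\delta|$ and at $-|\delta|$. Since $\kappa\ge0$ and $|\theta|\le1$, we obtain
\[
U(-|\delta|v_0)\le-\kappa|\delta|+(s-\kappa)\delta^2\le\kappa\theta\delta+(s-\kappa)\delta^2\le\kappa|\delta|+(s-\kappa)\delta^2\le U(|\delta|v_0).
\]
The interval $[U(-|\delta|v_0),U(|\delta|v_0)]$ is exactly the set on which $\Lambda\le\delta^2\Lambda(s)$. This proves \eqref{eq:scalar}.

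\textbf{Step 3: The bound on $\kappa$.}
Integration by parts gives
\[
\frac\kappa2=\frac{\int_0^su\Lambda''(u)\,du}{\int_0^s\Lambda''(u)\,du},\qquad\text{where }\Lambda''(u)=\frac{pqe^{-u}}{(q+pe^{-u})^2}.
\]
In particular $0<\kappa<2s$, so $w(s)\in(0,1)$. If $p\le1/2$ and $u\ge0$, then $pqe^{-u}\le\Lambda''(u)\le4pqe^{-u}$. Also $\int_0^sue^{-u}du\le\int_0^se^{-u}du$. Hence $\kappa\le8$. \hfill$\square$

\end{document}
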